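# Fresh but not Stamped: Estimating a Wiener Source Without Timestamps Under the Pull Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Pull model, a user queries $n$ asynchronously updated servers and keeps the freshest response it receives. This presumes that responses carry timestamps. We study what replication achieves when they carry only values. The source is a scalar Wiener process, and the servers follow i.i.d. stationary renewal updates with a known inter-update law of finite variance. First, we show that as $n\to\infty$, the optimal mean-square error converges to within constant factors of the shortest possible inter-update time. It therefore vanishes under Poisson updates but not under periodic updates. Under Poisson updates, the limiting histogram of the responses even determines the entire history of the source. Second, we give an estimator with error $O((\log n)^{-1/2})$ for Poisson updates and for all laws within a factor of two of them. Third, we prove that a logarithmic rate is unavoidable in this class. For explicit laws arbitrarily close to Poisson, every waiting rule and estimator has error at least $(\log n)^{-C}$, whereas timestamps give $O(n^{-1/2})$. For exactly Poisson updates, our lower bound is only of order $n^{-1/3}$.

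## I. Introduction

Quote services, aggregators, and sensing platforms answer queries from copies of a source that keeps changing. The Age-of-Information (AoI) measures how old such a copy is [3]. Li et al. [1], building on [2], studied it under the *Pull* model, in which a user sends one request to $n$ servers, waits for $k$ responses, and keeps the freshest. With Poisson updates and exponential response times, the best $k$ gives an expected AoI of order $n^{-1/2}$.

This gain requires the user to recognize the freshest response. However, a cache may report when it answered rather than when it was updated, and timestamps can be wrong or forged [6]. *We ask whether replication can still deliver fresh information when the responses reveal neither their ages nor their order of generation.* We take a Wiener source, for which the mean-square error of a copy equals its expected AoI [4]. The error therefore extends the objective of [1] to users who cannot see ages.

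The natural approach is to average the responses. This leaves a constant error, because all responses come from one random history. The useful information lies in the *roughness* of their histogram. If age $t$ has density $w(t)$, a visit of the source at age $t$ contributes in proportion to $w(t)$ to the histogram, and in proportion to $w(t)^2$ to its quadratic variation. The roughness is thus the histogram of a fresher system, and the operation can be repeated. Each repetition squares the weight but loses most of the available precision. We show that this tradeoff is not an artifact of the method.

Our contributions are as follows, under the assumptions of Section III.

- We determine which update laws allow the error to vanish: exactly those whose inter-update time can be arbitrarily short (Theorem 3). Periodic updating, which minimizes each server's mean age at a given rate, leaves a positive error for every number of servers.
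- We prove that a one-dimensional Brownian path is determined by its exponentially discounted occupation measure (Theorem 1). We turn this into an estimator with error $O((\log n)^{-1/2})$ for Poisson and nearby update laws (Theorem 2).
- We prove a lower bound of $(\log n)^{-C}$ for explicit laws arbitrarily close to Poisson (Theorem 4). For these laws, reaching error $\delta$ takes $O(\delta^{-2})$ servers with timestamps and $\exp(\delta^{-\Theta(1)})$ servers without them.

Section II reviews related work, and Section III gives the model. Section IV develops the estimator and characterizes the limiting error. Section V proves the logarithmic lower bound, and Section VI concludes.

## II. Related Work

The Pull model with replication is due to [1], [2], and the link between AoI and Wiener estimation error is developed in [4]. Recent estimators for query-based systems use the age of the last sample as an input [5]. Timestamp manipulation has been studied in gossip networks [6]. To our knowledge, no earlier work determines the error attainable from unstamped replicas.

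Mallick and Kumar [7] use a non-uniform sampling law to identify a bandlimited field sampled at unknown grid points. There, the frequency of a value identifies its location. Here, each value is visited at uncountably many ages.

An *unweighted* occupation measure does not determine a one-dimensional Brownian path. The remaining randomness is described by Warren and Yor [8] and by Aldous [9]. Recovery from projected occupation measures in dimension at least three is studied in [10].

Several of our tools are known. The spatial quadratic variation of local time is due to Bouleau and Yor [11], and Lemma 1 is a weighted version written in the Fourier form of Malliavin and Mancino [12]. The loss of a root of the precision when estimating volatility from noisy data appears in [13]. Our converse uses couplings with a controlled drift [14], [15], and Lemma 6 is related to polynomial inequalities on Cantor sets [16]. The new steps are the iteration of the quadratic variation and a hierarchy of controls that limits what any estimator can extract from it.

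## III. System Model

The source $W$ is a standard Wiener process. The request is sent at time $0$, and the current value $\theta=W(0)$ is an unknown parameter. Looking backward, $B_t=W(-t)$ is a Brownian motion started at $\theta$.

Each of the $n$ servers copies the source at the epochs of a stationary renewal process. These processes are i.i.d. and independent of $W$. The inter-update time $G>0$ has a known law with $\mathbb E G^2<\infty$. Put
$$w(t)=\mathbb P(G>t),\qquad M=\mathbb EG,\qquad g=\operatorname{ess\,inf}G .$$
The ages $A_i$ at the request time are i.i.d. with density $w/M$. Server $i$ returns only the number $X_i=B_{A_i}$. As in [1], response times are i.i.d. exponential with rate $\nu$ and are independent of everything else.

The user stops at a time $\tau$ based on what it has received, and outputs an estimate $\hat\theta$ of $W(\tau)$. Increments of $W$ after the request are independent of the responses, so
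$$\mathbb E(\hat\theta-W(\tau))^2=\mathbb E\tau+\mathbb E(\hat\theta-\theta)^2 .$$
For the freshest of the first $k$ responses, this equals the expected AoI of [1].

Let $\mathcal E(n)$ be the minimax value of this error over all waiting rules and estimators. Let
$$e(k)=\inf_{\hat\theta}\sup_\theta\mathbb E_\theta(\hat\theta-\theta)^2$$
be the minimax error from $X_1,\dots,X_k$, allowing randomized estimators. No rule sees more than $n$ values, and waiting for $\lceil\sqrt n\rceil$ responses takes expected time $O(1/(\nu\sqrt n))$. Hence
$$e(n)\le\mathcal E(n)\le e(\lceil\sqrt n\rceil)+O\big(1/(\nu\sqrt n)\big).\tag{1}$$

We address two questions.

*(Q1): For which update laws does $\mathcal E(n)$ tend to zero?*

*(Q2): How fast can it do so?*

Multiplying $G$ by a constant multiplies $e(k)$ by the same constant, so we assume $1\le M\le2$. Let $\mathcal P$ be the class of laws with
$$e^{-t}\le w(t)\le e^{-t/2}\qquad(t\ge0).$$
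It contains Poisson updates. With timestamps, every law in $\mathcal P$ allows error $O(n^{-1/2})$, since the freshest of $k$ responses has mean age $O(1/k)$.

Throughout, $c,C>0$ are absolute constants that may change between occurrences.

## IV. Estimation Without Timestamps

### A. A Multiplication Rule

Call $\varphi:[0,\infty)\to[0,1]$ a *weight* if it is nonincreasing and $\int\varphi\le2$. Define
$$m_\varphi(\xi)=\int_0^\infty\varphi(t)e^{i\xi B_t}\,dt,\qquad z_\varphi(\xi)=\tfrac{\xi}{2}\,m_\varphi(\xi).$$
Given $B$, the responses have characteristic function $m_w/M$. The next lemma computes $m_{\varphi\psi}$ from $m_\varphi$ and $m_\psi$.

**Lemma 1.** *For weights $\varphi,\psi$, and for $\xi\ge0$ and $H\ge1$,*
$$\mathbb E\left|\frac1H\int_H^{2H}z_\varphi(\xi+\omega)\overline{z_\psi(\omega)}\,d\omega-m_{\varphi\psi}(\xi)\right|^2\le\frac CH .$$
*Moreover, each moment of $|z_\varphi(\omega)|$ is bounded uniformly over weights $\varphi$ and $\omega\ge1$.*

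*Proof.* Let $N^\varphi_t(\omega)=\int_0^t\varphi(s)e^{i\omega B_s}dB_s$. For any monotone $\varphi$ with values in $[0,1]$, Itô's formula and integration by parts give
$$\left|\frac\omega2\int_0^t\varphi(s)e^{i\omega B_s}ds-iN^\varphi_t(\omega)\right|
=\frac1\omega\left|\int_0^t\varphi\,d(e^{i\omega B})\right|\le\frac3\omega.\tag{2}$$
Since $\int\varphi^2\le2$, the Burkholder–Davis–Gundy inequality gives the moment bounds. By (2), we may replace each $z$ by $iN_\infty$ at a cost of $C/H$ in $L^2$.

Itô's product formula gives
$$\begin{aligned}N^\varphi_\infty(\xi+\omega)\overline{N^\psi_\infty(\omega)}=m_{\varphi\psi}(\xi)&+\int_0^\infty N^\varphi_t(\xi+\omega)\psi(t)e^{-i\omega B_t}dB_t\\&+\int_0^\infty\overline{N^\psi_t(\omega)}\varphi(t)e^{i(\xi+\omega)B_t}dB_t .\end{aligned}$$
Average over $\omega$ and apply the Itô isometry. It then suffices to prove, for every weight $\varphi$, every $t$, and every interval $I\subset[H,\infty)$ of length $H$, that
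$$\mathbb E\left|\frac1H\int_IN_t^\varphi(\omega)e^{-i\omega B_t}d\omega\right|^2\le\frac CH.\tag{3}$$

The process $B'_s=B_{t-s}-B_t$ is a Brownian motion on $[0,t]$. Apply (2) once to $B$ and once to $B'$. This shows that $N^\varphi_t(\omega)e^{-i\omega B_t}$ is within $6/H$ of $\int_0^t\varphi(t-s)e^{i\omega B'_s}dB'_s$. The average of the latter over $I$ has second moment at most
$$\int_0^t\varphi(t-s)^2\,\mathbb E\min\left\{1,\frac4{H^2(B'_s)^2}\right\}ds\le\frac8H\int_0^t\frac{\varphi(t-s)^2}{\sqrt s}ds\le\frac{32}H .$$
This proves (3). ∎

**Theorem 1.** *The measure $\int_0^\infty e^{-t}\delta_{B_t}\,dt$ almost surely determines the entire path $(B_t)_{t\ge0}$. Under Poisson updates, the limiting empirical distribution of the responses therefore determines the history of the source.*

*Proof.* Let $w(t)=e^{-t}$. Along $H=4,16,64,\dots$, the convergence in Lemma 1 is almost sure, simultaneously for all rational $\xi\ge0$. The functions $m_\varphi$ are continuous. Hence $m_w$ and $m_{w^j}$ determine $m_{w^{j+1}}$.

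By induction we recover $\int e^{-jt}e^{i\xi B_t}dt$ for every integer $j\ge1$ and every $\xi\geq 0$. By the Weierstrass theorem, these integrals determine the function $t\mapsto e^{i\xi B_t}$. Varying $\xi$ determines $B$. ∎

### B. An Estimator and Its Error

Let $[z]_R$ denote the projection of a complex number onto the disc of radius $R$.

**Algorithm 1 (Repeated squaring).** The inputs are $X_1,\dots,X_k$ and a depth $r$. Put $H_l=k^{(0.3)^{l+1}}$ and $R_l=H_l^{1/10}$.

1. Set $\hat m_0(\xi)=\frac Mk\sum_{j=1}^ke^{i\xi X_j}$.
2. For $l=0,\dots,r-1$, put $\hat z_l(\omega)=[\omega\hat m_l(\omega)/2]_{R_l}$ and
$$\hat m_{l+1}(\xi)=\frac1{H_l}\int_{H_l}^{2H_l}\hat z_l(\xi+\omega)\overline{\hat z_l(\omega)}\,d\omega .$$
3. Put $\xi_0=H_r^{-1/2}$. Output the point $\hat\theta$ nearest to $X_1$ that satisfies $\xi_0\hat\theta\equiv\arg\hat m_r(\xi_0)\pmod{2\pi}$. If $\hat m_r(\xi_0)=0$, output $X_1$.

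For $K=2^r$, let
$$M_K=\int_0^\infty w^K\,dt,\qquad\bar A_K=\frac1{M_K}\int_0^\infty t\,w^K\,dt.$$

**Theorem 2.** *If $H_r$ exceeds an absolute constant, then Algorithm 1 satisfies*
$$\mathbb E(\hat\theta-\theta)^2\le C\left(\bar A_K+\frac{H_r^{-3/5}}{M_K}+\mathbb E\big[(X_1-\theta)^2;\,|X_1-\theta|\ge H_r^{1/2}\big]\right).\tag{4}$$
*In particular, $e(k)\le C(\log k)^{-1/2}$ for every law in $\mathcal P$ and every $k\ge2$.*

*Proof.* The algorithm commutes with translations, so take $\theta=0$. Write $m_l=m_{w^{2^l}}$ and
$$\delta_l=\sup_{0\le\xi\le3H_l}\mathbb E|\hat m_l(\xi)-m_l(\xi)|.$$
We claim that $\delta_l\le H_l^{-1.6}$ for all $l\le r$. For $l=0$ this follows from $\delta_0\le2/\sqrt k$.

For the induction step, note that $3H_{l+1}\le H_l$. Projection onto the disc is 1-Lipschitz. By the seventh-moment bound in Lemma 1, projecting the true factors changes their product by at most $CR_l^{-5}$ in mean. Lemma 1 thus gives
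$$\delta_{l+1}\le3R_lH_l\delta_l+CR_l^{-5}+CH_l^{-1/2}\le CH_l^{-1/2}\le H_l^{-0.48}=H_{l+1}^{-1.6}.$$

Let $\alpha\in(-\pi,\pi]$ be the argument of $\hat m_r(\xi_0)$, with $\alpha=\pi$ if this number is zero. We always have $|\hat\theta|\le2|X_1|+|\alpha|/\xi_0$. If $|X_1|<1/\xi_0$ and $|\alpha|\le2$, then $\hat\theta=\alpha/\xi_0$. Together these facts give
$$|\hat\theta|\le2|\alpha|/\xi_0+2|X_1|\mathbf 1\{|X_1|\ge1/\xi_0\}.$$
Also,
$$|\alpha|\le\pi\min\{1,|\hat m_r(\xi_0)/M_K-1|\},\qquad|m_r(\xi_0)-M_K|\le\xi_0\int w^K|B_t|\,dt.$$
Jensen's inequality and $\min\{1,x\}^2\le x$ yield $\mathbb E\alpha^2\le C(\delta_r/M_K+\xi_0^2\bar A_K)$. This proves (4).

For a law in $\mathcal P$, we have $M_K\ge1/K$, $\bar A_K\le4/K$, and $\mathbb EX_1^4\le C$. Choose $K$ with $\frac12\sqrt{\log k}<K\le\sqrt{\log k}$. Then $\log H_r\ge0.3(\log k)^{0.13}$, so the last two terms of (4) decay faster than any power of $\log k$. For bounded $k$, output $X_1$. ∎

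*Remark.* For Poisson updates, $\bar A_K=1/K$ is the mean age of the freshest of $K$ stamped responses. Thus $k$ unstamped responses are worth at least a constant times $\sqrt{\log k}$ stamped ones.

### C. When the Error Vanishes

Our converses use the following reduction.

**Lemma 2.** *Let $t_0$ be a time independent of the increments of $B$, and let $d>0$. Suppose that every estimator has $\mathbb P(|\hat\theta-\theta|>d)\ge p$ when the path is pinned at $B_{t_0}=0$ and $\theta=B_0$ is random. Then every estimator has $\sup_\theta\mathbb P_\theta(|\hat\theta-\theta|>d)\ge p$.*

*Proof.* Draw $\theta$ uniformly from $[-L,L]$. As $L\to\infty$, this model approaches in total variation the one in which $B_{t_0}$ is uniform on $[-L,L]$ and independent of $t_0$ and the increments. Reveal $B_{t_0}$ and subtract it from the responses. ∎

The *profile* of a finite Brownian path is the density $Z(x)$ of its occupation measure, that is, its local time. Its integral is the duration of the path.

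**Ray's theorem** [17]. *Run a Brownian motion for an independent exponential time of mean $\ell$, and put $\kappa=\sqrt{2/\ell}$. Condition on its minimum $x_0$ and its two endpoints, written in increasing order as $x_1\le x_2$. Its profile is zero up to $x_0$ and solves*
$$dZ=(d(x)-2\kappa Z)\,dx+2\sqrt Z\,d\beta,\qquad d=4\cdot\mathbf 1_{(x_0,x_1)}+2\cdot\mathbf 1_{(x_1,x_2)},\tag{5}$$
*where $\beta$ is a Brownian motion indexed by $x$.*

The theorem is often stated outward from the endpoints, with $Z(x_1)$ exponential of rate $\kappa$ and $d=0$ on both outer branches [18]. Conditioning the left branch on its extinction point and reversing it gives $d=4$; see [19].

**Theorem 3.** *For every update law, $c\,g\le\lim_{k\to\infty}e(k)=\lim_{n\to\infty}\mathcal E(n)\le Cg$. In particular, the error vanishes if and only if $g=0$.*

*Proof.* The sequence $e(k)$ is nonincreasing, and the two limits agree by (1).

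*Upper bound.* Fix $r$ and let $k\to\infty$ in (4). Since $\mathbb E(X_1-\theta)^2=\mathbb EG^2/(2M)$ is finite, we get $\lim e(k)\le C\bar A_K$.

Given $t_1>g$, choose $t_0>0$ with $w(t_0)>w(t_1)$. Then
$$\bar A_K\le t_1+\frac{w(t_1)^{K-1}\int t\,w\,dt}{t_0\,w(t_0)^K},$$
and the fraction tends to zero as $K\to\infty$.

*Lower bound.* We first show that the profile of a Brownian motion run from $0$ for unit time does not determine its final point. Otherwise, by scaling, the same would hold at an exponential time, since the profile determines the duration.

In (5), fix $x_0<0$ and $x_1=0$, and vary $x_2\in(0,1)$. By Girsanov's theorem, the resulting laws are mutually equivalent on the event that $Z>0$ throughout $[0,1]$. This event has positive probability. Hence $x_2$ cannot be a function of $Z$.

The conditional law of the final point given the profile is therefore not almost surely a point mass. So there is $c>0$ such that every estimate based on the profile misses by more than $c$ with probability at least $c$.

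Now suppose that the age density is constant on $[0,g)$, and pin $B_g=0$. The responses depend on $B|_{[0,g]}$ only through its profile, and the rest of $B$ is independent of this part. Time reversal, scaling, and Lemma 2 give
$$\sup_\theta\mathbb P_\theta(|\hat\theta-\theta|>c\sqrt g)\ge c\tag{6}$$
for every $k$ and every estimator. ∎

**Corollary 1.** *For Poisson updates, $c\,k^{-1/3}\le e(k)\le C(\log k)^{-1/2}$ for all $k\geq2$.*

*Proof.* Replace the age density $e^{-t}$ on $[0,g']$ by its average over that interval, where $g'\le1$. The $\chi^2$-divergence between the two densities is $O(g'^3)$. The laws of $k$ ages therefore differ by $O(\sqrt{kg'^3})$ in total variation. Apply (6) with $g'$ equal to a small multiple of $k^{-1/3}$. The upper bound is Theorem 2. ∎

## V. The Cost of Missing Timestamps

### A. A Logarithmic Lower Bound

Fix an integer $j_*\ge6$ and put $t_j=j^{-4}$. Let $E$ be exponential with mean one. Define $G_*=E$ if $E>t_{j_*}$. Otherwise, let $G_*$ be $E$ rounded up to the nearest $t_j$. Then
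$$E\le G_*\le(1+1/j_*)^4E,\qquad\mathbb P(G_*\ne E)\le j_*^{-4}.$$
The law of $G_*$ belongs to $\mathcal P$ and approaches the exponential law as $j_*$ grows.

**Theorem 4.** *There is an absolute constant $C$ such that, for every $j_*\ge6$, the law of $G_*$ has $e(k)\ge(\log k)^{-C}$ for all sufficiently large $k$.*

Theorems 2 and 4, together with (1), give the following.

**Corollary 2.** *Fix $\nu$. For each of these laws, and also in the worst case over $\mathcal P$,*
$$(\log n)^{-C}\le\mathcal E(n)\le C(\log n)^{-1/2}$$
*for all sufficiently large $n$.*

The proof of Theorem 4 hides the freshest part of the path inside older parts. We construct a process whose law barely depends on the fresh part, but whose weighted profile matches the true one beyond the resolution of $k$ responses. Throughout, $k$ is large and $K=2^r$ is the least power of two with $K\ge\log k$.

We use two standard entropy facts [20].

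- Conditioning Wiener measure on an event of probability $p$ produces an adapted drift $u$ with $\mathbb E\int u^2=2\log(1/p)$.
- Adding an adapted drift $u$ to a Brownian motion produces a law whose relative entropy with respect to Wiener measure is at most $\frac12\mathbb E\int|u|^2$.

### B. Decomposition into Pieces

For $j\ge j_*$, the function $w$ equals $w_j=e^{-t_{j+1}}$ on $[t_{j+1},t_j)$. This interval has length $\ell_j\le4j^{-5}$. Call the corresponding part of $B$ *piece $j$*, and call the part beyond age $t_{j_*}$ the *tail*.

We perturb the model slightly. Let $\eta=e^{-K^2}$. For $j_*\le j\le k$, give piece $j$ an independent duration $\zeta_j$, which is exponential with mean $\ell_j$ and conditioned to lie in $[\ell_j,(1+\eta)\ell_j]$. Each piece keeps its weight, the tail's weight function shifts with the tail, and ages below $t_{k+1}$ receive weight zero.

This changes $w$ by $O(k^{-4})$ in $L^1$. It therefore changes the joint law of $\theta$ and the responses by $O(k^{-3})$ in total variation. The responses are now drawn from the normalization of
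$$\mu=\mu_{\rm tail}+\sum_{j=j_*}^kw_jZ_j(x)\,dx,$$
where $Z_j$ is the profile of piece $j$ and $\mu_{\rm tail}$ has mass at least $1/2$. Given all their endpoints, the pieces are independent.

**Lemma 3.** *Given the endpoints and minimum of piece $j$, the pair $(Z_j(x),\int_{-\infty}^xZ_j)$ is Markov in $x$, and*
$$dZ_j=b_j\,dx+2\sqrt{Z_j}\,d\beta_j .$$
*Averaging over the endpoints and minimum,*
$$\mathbb E\int b_j^2\,\mathbf 1\{Z_j\le K\sqrt{\ell_j}\}\,dx\le CK^3\sqrt{\ell_j}.$$
*With probability at least $1-1/k$, every piece satisfies $\sup Z_j<K\sqrt{\ell_j}$.*

*Proof.* The profile has law (5) conditioned on the event $\int Z_j\in[\ell_j,(1+\eta)\ell_j]$. This conditioning preserves the Markov property of the pair.

The event has unconditional probability at least $\eta/6$. The first entropy fact and Jensen's inequality give
$$b_j=d-2\kappa Z_j+2\sqrt{Z_j}\,u_j,\qquad\mathbb E\int u_j^2\le2\log(6/\eta)\le CK^2.$$
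Where $Z_j\le K\sqrt{\ell_j}$, the first two terms are $O(K)$. They vanish outside the range of the piece, whose expected length is $O(\sqrt{\ell_j})$. This gives the drift bound.

The maximum of the profile of a unit-time Brownian path exceeds $y$ with probability at most $Ce^{-cy^2}$ [21]. Scaling and a union bound give the last statement. ∎

Let $N\le k$ be an integer and put $\rho=1/N$. Pin the path to $0$ at the boundary between pieces $N$ and $N-1$. Call pieces $N,\dots,k$ *fresh*, and call $[-\rho,\rho]$ the *window*. The next lemma is proved in the Appendix.

**Lemma 4.** *There is an absolute integer $C_1$ with the following property. Put $Q=K^{C_1}$, assume $N\ge Q^2$, and let*
$$J=\{j:\ j_*\le j\le Q,\ Z_j(-\rho)\ge Q^{-2}\}.$$
*With probability at least $1/Q$, the set $J$ is nonempty and*
$$|p(w_i)|\le3\max_{j\in J}|p(w_j)|\tag{7}$$
*for every fresh $i$ and every real polynomial $p$ of degree at most $K$.*

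Call this event $\mathcal A$. On $\mathcal A$, (7) makes evaluation at $w_i$ a well-defined linear functional of the vector $(p(w_j))_{j\in J}$, with norm at most $3$. So there are vectors $v_i\in\mathbb R^J$, depending only on $J$, such that
$$|v_i|\le3,\qquad\big\langle v_i,(p(w_j))_{j\in J}\big\rangle=p(w_i)\quad\text{whenever }\deg p\le K.\tag{8}$$

We will take $N=Q^{C_2}$ for a large absolute integer $C_2$. Put $\varepsilon=N^{-1/2}$. The notation $\lesssim$ hides a factor $Q^C$, with $C$ independent of $C_2$.

### C. Hiding the Fresh Pieces

Let $\mathcal G$ be generated by the tail and, for every piece $j<N$, its endpoints, its minimum, and its profile on $(-\infty,-\rho]$. Then $J$ and $\mathcal A$ are $\mathcal G$-measurable, and $\theta$ is independent of $\mathcal G$.

Write $Z=(Z_j)_{j\in J}$ and $\mathbf w=(w_j)_{j\in J}$. Sums over $i$ range over the fresh pieces. Define
$$F=\langle\mathbf w,Z\rangle\mathbf 1_{[-\rho,\rho]}+\sum_iw_iZ_i .$$

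**Lemma 5.** *On $\mathcal A$, there is an $\mathbb R^J$-valued process $\tilde Z$ on the window, and there is an event $\mathcal S\subset\mathcal A$, such that:*

*(i) $\mathbb P(\mathcal A\setminus\mathcal S)\lesssim\varepsilon$.*

*(ii) On $\mathcal S$, the function $F$ vanishes outside the window, and*
$$\tilde Z(\rho)=Z(\rho),\qquad\int_{-\rho}^\rho\tilde Z=\int_{-\rho}^\rho Z+\sum_i\ell_iv_i .$$
*Moreover, $\mathbb E\big[\mathbf 1_{\mathcal S}\int_{-\rho}^\rho|\langle\mathbf w,\tilde Z\rangle-F|\big]\le k^{-3}$.*

*(iii) There is a $\mathcal G$-measurable law $P_{\mathcal G}$ such that*
$$\mathbb E\big[\mathbf 1_{\mathcal A}\,d_{\rm TV}\big(\mathrm{Law}(\tilde Z\mid\mathcal G,\theta),P_{\mathcal G}\big)\big]\lesssim\sqrt\varepsilon .$$

*Proof.* Use the filtration in $x$ generated by $\mathcal G$, by $\theta$, by the endpoints and minima of the fresh pieces, and by all profiles up to $x$. By conditional independence, Lemma 3 holds in this filtration with independent $\beta_j$. All expectations below are restricted to $\mathcal A$. Put $y=\rho-x$ and $S=\sum_iZ_i$.

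*Step 1: the process to be tracked.* Let $\tau_0$ be the first $x$ in the window at which one of the following occurs, or $\infty$ if none does:

- $Z_j(x)\ge K\sqrt{\ell_j}$ for a fresh piece or a piece in $J$;
- $|Z_j(x)-Z_j(-\rho)|\ge Q^{-2}/2$ for some $j\in J$;
- $x\in\{-\rho,\rho/2\}$ and $S(x)>0$.

The first event has probability at most $1/k$. The second occurs before the first with probability $\lesssim\rho$, by Lemma 3 and Doob's inequality. The third has probability $O(N^{-2})$, since the fresh pieces last at most $2N^{-4}$ in total. Hence $\mathbb P(\mathcal A,\tau_0\le\rho)\lesssim\varepsilon$.

If the third event does not occur, the fresh pieces almost surely lie in $[-\rho,\rho/2]$. Since $\sum_i\sqrt{\ell_i}\le CN^{-3/2}$, we have
$$S(x)\lesssim\varepsilon y\qquad(x<\tau_0).\tag{9}$$

Let $\chi$ be the symmetric tent function on $[\rho/2,\rho]$ with integral one. Put $\Theta=\sum_i(\zeta_i-\ell_i)v_i$, so that $|\Theta|\le3\eta$. On $\{\tau_0>\rho/2\}$, this vector is known at $x=\rho/2$. The process
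$$Y=Z+\sum_iZ_iv_i-\chi\Theta$$
is therefore adapted up to $\tau_0$. For large $k$, we have $|\chi\Theta|\le\varepsilon^Ky$.

The covariation rate of $Y$ is $4\Sigma$, where
$$\Sigma=\operatorname{diag}(Z)+\sum_iZ_iv_iv_i^{\mathsf T}.$$
Its drift is $b=(b_j)_{j\in J}+\sum_ib_iv_i-\chi'\Theta$. We claim that
$$\mathbb E\int_{-\rho}^{\tau_0\wedge\rho}|b|^2\,dx\lesssim\varepsilon.\tag{10}$$
By Minkowski's inequality and Lemma 3, the fresh pieces contribute $\lesssim(\sum_i\ell_i^{1/4})^2\lesssim N^{-1/2}$. For $j\le Q$, the starting point of piece $j$ is independent of its increments and has density at most $CQ^2$. Averaging over that point bounds its contribution in the window by $2\rho\cdot CQ^2\cdot CK^3\lesssim\varepsilon$. The term $\chi'\Theta$ is negligible. This proves (10).

*Step 2: a hierarchy of subspaces.* For $0\le l<r$, let
$$V_l=\{(p(w_j))_{j\in J}:\deg p\le2^l\},$$
and let $V_r=\mathbb R^J$. Let $P_l$ be the orthogonal projection onto $V_l$. Fix an orthonormal basis whose initial segments span these spaces, and let $\sigma(\cdot)$ denote the lower-triangular Cholesky factor in that basis.

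The rows $P_l\sigma(\Sigma)$ depend only on the block $P_l\Sigma P_l$. On matrices of dimension at most $Q$ with spectrum in $[Q^{-2}/4,Q^C]$, the Cholesky map has Lipschitz constant $\lesssim1$.

Up to $\tau_0$, write $dY=b\,dx+2\sigma(\Sigma)\,d\beta$ for a Brownian motion $\beta$ in $\mathbb R^J$. Continue $\beta$ independently afterward.

Let $\varphi,\psi$ be unit vectors in $V_l$, with $l<r$. Their coordinatewise product $\varphi\psi$ lies in $V_{l+1}$ and has norm at most one. By (8),
$$\langle v_i,\varphi\rangle\langle v_i,\psi\rangle=\langle v_i,\varphi\psi\rangle.$$
Consequently, for every $z\in\mathbb R^J$,
$$\varphi^{\mathsf T}(\operatorname{diag}(z)-\Sigma)\psi=\langle\varphi\psi,\ z-Y-\chi\Theta\rangle.\tag{11}$$
Thus the covariance mismatch on $V_l$ is controlled by the tracking error on $V_{l+1}$.

*Step 3: the control.* Let $\bar z$ denote $z$ clipped coordinatewise to $[Q^{-2}/4,2K]$. Define $P_{\mathcal G}$ as the law of the solution of
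$$dz=2\sigma(\operatorname{diag}\bar z)\,d\beta,\qquad z(-\rho)=Z(-\rho).$$
Starting from the same point, let
$$d\tilde Z=(b+a)\mathbf 1\{x<\tau\}\,dx+2\sigma(\operatorname{diag}\bar{\tilde Z})\,d\beta .$$
Here $\tau$ is the minimum of $\tau_0$ and the first $x$ with $|\tilde Z-Z|\ge Q^{-2}/4$. Clipping is inactive before $\tau$.

To define $a$, put
$$D=\tilde Z-Y,\qquad I(x)=\int_{-\rho}^xD,\qquad U=\frac Dy+\frac{3I}{y^2}.$$
Let $\Gamma$ act as multiplication by $\gamma_l$ on $V_l\ominus V_{l-1}$, where $V_{-1}=\{0\}$. The gains $\gamma_0\ge\dots\ge\gamma_r$ are chosen below. Set
$$a=-\frac{4D}y-\frac{6I}{y^2}-y\Gamma U .$$
The coefficients are Lipschitz on each compact subinterval of $[-\rho,\rho)$. Before $\tau$, differentiation gives
$$dU=-\Gamma U\,dx+\Xi\,d\beta,\qquad\Xi=\frac2y\big(\sigma(\operatorname{diag}\tilde Z)-\sigma(\Sigma)\big),$$
with $U(-\rho)=0$. After $\tau$, continue $U$ by this equation with $\Xi=0$. If $\tau=-\rho$, put $U\equiv0$.

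Let $d_l=\sup_x\mathbb E|P_lU(x)|^2$. We first take the supremum over a compact subinterval $[-\rho,x']$, where it is finite. The bounds below do not depend on $x'$.

Before $\tau$, we have $(I/y^3)'=U/y^2$ and $D=yU-3I/y$. Minkowski's inequality gives
$$\mathbb E\big[|P_lI|^2;x<\tau\big]\le y^4d_l,\qquad\mathbb E\big[|P_lD|^2;x<\tau\big]\le16y^2d_l.\tag{12}$$
Combine (11) and (12) for $l<r$, and (9) and (12) for $l=r$. There is a number $\Lambda\lesssim1$, independent of the gains, such that in the Frobenius norm
$$\mathbb E|P_l\Xi|^2\le\Lambda(d_{l+1}+\varepsilon^{2K})\quad(l<r),\qquad\mathbb E|\Xi|^2\le\Lambda(d_r+\varepsilon^2).$$
Since $\Gamma\succeq\gamma_l$ on $V_l$, Itô's formula yields
$$d_l\le\frac{\Lambda(d_{l+1}+\varepsilon^{2K})}{2\gamma_l}\quad(l<r),\qquad d_r\le\frac{\Lambda(d_r+\varepsilon^2)}{2\gamma_r}.$$
Choose $\gamma_r=\Lambda$ and $\gamma_l=\Lambda\varepsilon^{-2^{r-l-1}}$ for $l<r$. Downward induction gives
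$$d_l\le\varepsilon^{1+2^{r-l}},\qquad\gamma_l^2d_l\le\Lambda^2\varepsilon\qquad(0\le l\le r).\tag{13}$$
The precision roughly squares at each level, while the cost of each level stays small. By (12) and (13),
$$\mathbb E\int_{-\rho}^{\tau\wedge\rho}|a|^2\,dx\lesssim\varepsilon.\tag{14}$$
In particular, $\tilde Z$ extends continuously to $x=\rho$.

*Step 4: conclusions.* Let $\mathcal S=\mathcal A\cap\{\tau>\rho\}$. Before $\tau$, we have $dD=a\,dx+y\Xi\,d\beta$. Doob's inequality and (14) give $\mathbb E\sup|D|^2\lesssim\varepsilon$, where the supremum is taken before $\tau$. Also $|Y-Z|\lesssim\varepsilon$ there. Markov's inequality and Step 1 now prove (i).

Letting $y\to0$ in (12) shows that $D(\rho)=I(\rho)=0$ on $\mathcal S$. These are the two identities in (ii). On $\mathcal S$, (8) also gives
$$\langle\mathbf w,\tilde Z\rangle-F=\langle\mathbf w,D-\chi\Theta\rangle .$$
Since $\mathbf w\in V_0$, the expected $L^1$ norm of this difference on $\mathcal S$ is $\lesssim\varepsilon^{K/2}$, by (12) and (13). This is below $k^{-3}$ for large $k$, proving (ii).

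Finally, $\tilde Z$ solves the equation defining $P_{\mathcal G}$, driven by $\beta$ plus the adapted drift
$$(2\sigma(\operatorname{diag}\tilde Z))^{-1}(b+a)\mathbf 1\{x<\tau\}.$$
By (10) and (14), this drift has expected energy $\lesssim\varepsilon$. Apply the second entropy fact conditionally on the initial $\sigma$-field, which contains $\mathcal G$ and $\theta$. Pinsker's and Jensen's inequalities give (iii). ∎

### D. Proof of Theorem 4

Fix an estimator in the pinned, perturbed model, and let
$$O=\Big(Z(\rho),\int_{-\rho}^\rho Z\Big).$$
The measure $\mu-F\,dx$ consists of the tail, the non-fresh pieces not in $J$, and the parts of the pieces in $J$ that lie outside the window. By independence of the pieces and the Markov property in Lemma 3, this measure is conditionally independent of $(\theta,F)$ given $(\mathcal G,O)$.

We may therefore generate the responses in two stages. First draw $\mu-F\,dx$ from a kernel depending only on $(\mathcal G,O)$. Then add $F\,dx$, normalize, and draw $k$ samples. Extend the kernel to all values of $O$, always including the tail. Since the tail has mass at least $1/2$, changing $F$ by $d$ in $L^1$ changes the law of the samples by $O(kd)$ in total variation.

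On $\mathcal A$, replace the inputs $(O,F)$ by
$$\tilde O=\Big(\tilde Z(\rho),\int_{-\rho}^\rho\tilde Z-\sum_i\ell_iv_i\Big),\qquad\tilde F=\langle\mathbf w,\tilde Z\rangle^+\mathbf 1_{[-\rho,\rho]}.$$
By Lemma 5(i) and (ii), this changes the probability of $\mathcal A\cap\{|\hat\theta-\theta|>N^{-2}\}$ by $\lesssim\varepsilon$. Next replace $\tilde Z$ by a draw from $P_{\mathcal G}$ made independently of $\theta$. By Lemma 5(iii), the probability changes by $\lesssim\sqrt\varepsilon$.

After these replacements, $\theta$ is independent of $\mathcal G$ and the responses jointly. Given the durations, $\theta$ is Gaussian with variance at least $N^{-4}$. Any estimate therefore misses it by more than $N^{-2}$ with probability at least $0.3$. In the pinned, perturbed model, we conclude that
$$\mathbb P(|\hat\theta-\theta|>N^{-2})\ge\frac{0.3}Q-Q^CN^{-1/4}.$$
Choose $C_2$ so that the right side is at least $0.2/Q$. Apply Lemma 2 and undo the perturbation, which costs $O(k^{-3})$. This gives
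$$e(k)\ge\frac{N^{-4}}{10Q}.$$
Since $N$ and $Q$ are fixed powers of $K\le2\log k$, the theorem follows. ∎

## VI. Conclusion

For a scalar Wiener source under the Pull model, replication can replace timestamps exactly when inter-update times can be arbitrarily short. The replacement can be exponentially expensive. For Poisson updates, $\exp(O(\delta^{-2}))$ servers suffice to reach error $\delta$. For laws arbitrarily close to Poisson, $\exp(\delta^{-c})$ servers are necessary.

Two gaps remain. The exponents of $\log n$ in our upper and lower bounds differ. Also, Theorem 4 uses an age density that is piecewise constant near zero, so it does not cover exactly Poisson updates. We conjecture that their rate is logarithmic as well.

## Appendix

### A. A Polynomial Inequality

**Lemma 6.** *For every $A\ge1$ there is a constant $C_A$ with the following property. Let $K\ge2$, $m\ge C_A\log K$, $h=(4AK)^{-3}$, $T>0$, and $T_s=4^{-s}T$. For $1\le s\le m$, let $\pi_s$ be a probability measure on $[v-2T_s,v+2T_s]$ such that*
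$$\pi_s(I)\le A(|I|/T_s)^{1/3}$$
*for every interval $I$ of length at least $hT_s$. Then every polynomial $p$ of degree at most $K$ satisfies*
$$|p(v)|\le e\cdot\max\Big\{|p(t)|:t\in\bigcup_s\operatorname{supp}\pi_s\Big\}.$$

*Proof.* Assume $v=0$ and $p(0)\ne0$. Remove from $\pi_s$ all points within $hT_s$ of a zero of $p$, and renormalize. The removed mass is at most $KA(2h)^{1/3}<1/2$. For each zero $z$ and all $y>0$, the new measure satisfies
$$\pi_s\{t:|t-z|\le yT_s\}\le3Ay^{1/3}.$$
Hence $\int\log(|t-z|/T_s)\,d\pi_s\ge-9A$.

Write $|z|=4^{-\alpha}T$ and $u_s=\int\log|1-t/z|\,d\pi_s(t)$. Then
$$u_s\ge(\alpha-s)\log4-9A\ \text{ for all }s,\qquad u_s\ge-4\cdot4^{\alpha-s}\ \text{ for }s\ge\alpha+1 .$$
Put $a=9A+1$. For $s\le\alpha-a$, we have $u_s\ge1$. For any $q\in(1,2]$, the terms with $s>\alpha-a$ contribute at least $-bq^\alpha$ to $\sum_sq^su_s$, where $b$ is a positive integer depending only on $A$. Choose $q=2^{1/(a+2b+1)}$. There are three cases.

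- If $\alpha-a\ge m$, all terms are positive.
- If $\alpha\le a+2b+1$, the sum is at least $-2b$.
- Otherwise, $[\alpha-a-2b,\alpha-a]\subset[1,m]$ contains at least $2b$ integers. Each contributes at least $q^\alpha/2$, so the sum is nonnegative.

In every case $\sum_sq^su_s\ge-2b$. Choose $C_A$ so that $q^m\ge2bK$, and let $\pi$ be the normalization of $\sum_sq^s\pi_s$. Summing over the zeros gives
$$\int\log|p(t)/p(0)|\,d\pi(t)\ge-1,$$
which proves the claim. ∎

### B. Proof of Lemma 4

Condition on the durations. Put $T=K^{-16}$ and $T_s=4^{-s}T$. Let $L_t$ be the local time of $B$ at level $-\rho$. Call scale $s$ *good* if:

1. $L_{T_s}-L_{T_{s+1}}\ge\sqrt{T_s}$;
2. $|B_{T_s}+\rho|\le\sqrt{T_s}$;
3. $|L_t-L_{t'}|\le A_0\sqrt{T_s}\,(|t-t'|/T_s)^{1/3}$ for all $t,t'\in[T_{s+1},T_s]$.

Suppose that $T_{s+1}$ is later than the pin and that $|B_{T_{s+1}}+\rho|\le\sqrt{T_{s+1}}$. By scaling, the first two conditions hold with conditional probability bounded below by an absolute constant. Local time is Hölder continuous in time with every exponent below $1/2$. So for a large absolute $A_0\geq 1$, all three conditions hold with conditional probability at least $c$.

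Take $A=3A_0$ and $m=\lceil C_A\log K\rceil$. Choose $C_1$ so that
$$Q^{-1}\le\min\{c^{m+1},\tfrac12\sqrt{T_{m+1}}\}.$$
Since $N\ge Q^2$, the pin precedes $T_{m+1}$ and $\rho\le\frac12\sqrt{T_{m+1}}$. After decreasing $c$ if necessary, we have $|B_{T_{m+1}}+\rho|\le\sqrt{T_{m+1}}$ with probability at least $c$. By the Markov property, all scales $m,\dots,1$ are good with probability at least $c^{m+1}\ge1/Q$.

Work on this event. For large $k$, the interval $[T_{m+1},T_1]$ is covered by pieces with $j_*\le j\le Q$. Those not in $J$ carry total local time at most $Q\cdot Q^{-2}\le\frac12\sqrt{T_s}$.

Restrict $dL_t$ on $[T_{s+1},T_s]$ to the pieces in $J$. Map each time in piece $j$ to $1-w_j$, and normalize to obtain a probability measure $\pi_s$. For such a time $t$,
$$|1-w_j-t|\le(CT^{1/4}+\eta)T_s\le hT_s .$$
An interval $I$ with $|I|\ge hT_s$ therefore pulls back into an interval of length at most $3|I|$. Conditions 1 and 3 give
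$$\pi_s(I)\le A(|I|/T_s)^{1/3}.$$

For every fresh $i$, both $1-w_i$ and the support of $\pi_s$ lie in $[0,T_s]$. Applying Lemma 6 with $v=1-w_i$ to the polynomial $t\mapsto p(1-t)$ proves (7). ∎
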